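# Probabilistic Machine Teaching Without Conventions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the probabilistic teaching model of Ferri, Hernández-Orallo and Telle, a Bayesian learner treats a witness as a random sample from a ground distribution shared with the teacher. This counts as fair if the distribution reflects facts about the world. Every class of VC dimension $d$ can be taught in this model with $d$ examples, but the distribution that achieves this is built from a code book. If the distribution may not distinguish examples or concepts that the facts do not distinguish, the available bound is $O(d^2)$. That is also the exact worst-case order of non-clashing teaching.

We prove that $O(d\log d)$ labelled examples suffice with a ground distribution that respects every symmetry of the concept class. This is optimal up to the logarithm. More generally, any factual likelihood can be changed by at most $\eta$ in total variation, keeping all its symmetries, so that under a suitable symmetric prior each concept reaches posterior $1-\delta$ on a multiset of $O(\frac d\eta\log\frac{d}{\eta\delta})$ examples.

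## 1. Introduction

How much of the power of a probabilistic teacher comes from probability, and how much from prior agreement?

The traditional safeguard against cheating is the condition of Goldman and Mathias [6]: once the learner has identified the target from its witness, further consistent examples must not alter its answer. The best teaching dimension compatible with this condition is the non-clashing dimension $NCTD$ [11]. Its largest value on classes of VC dimension $d$ is now known to be $\Theta(d^2)$ [10, 7, 1].

Ferri, Hernández-Orallo and Telle [4] argue that this condition excludes reasonable changes of mind. Their teacher and learner share a joint distribution $q$ on concepts and ground elements. They extend it to witnesses by Witness Sampling Composition (WSC), and the learner returns the concept of largest posterior. The protocol is fair provided $q$ comes from the facts. The least size of multiset witnesses over all $q$ is called $STD^{++}$, and Simon and Telle [17] showed that with labelled examples it is at most $d$.

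These bounds first assign a witness to each concept and then fit $q$ to the assignment. To see what this permits, take the $d$-element subsets of $2d$ instances. For each concept, add an irrelevant instance that every concept labels $0$. If each concept gives most of its likelihood to "its own" irrelevant instance, one example teaches it. Nothing in the class says which irrelevant instance belongs to which concept, so this $q$ is pure convention.

There is a simple test for such conventions. Anything derived from the facts alone must be unchanged by a renaming that preserves the facts. We write $ISTD$ for the least witness size over ground distributions that pass this test. Our question is whether the probabilistic model still beats the quadratic cost of non-clashing teaching under this restriction.

Our results are the following.

- Every finite class of VC dimension $d\ge 1$ has $ISTD=O(d\log 2d)$, and some have $ISTD\geq d$ (Corollary 10 and Proposition 1). The likelihood can be arbitrarily close to uniform, although an exactly uniform likelihood may require $\Omega(d^2)$ examples.
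- One can start from any factual likelihood, retain a $1-\eta$ share of it, and preserve all its symmetries. Then $O(\frac d\eta\log\frac d{\eta\delta})$ examples give the target a posterior of at least $1-\delta$ (Theorem 9). The prior must be adjusted, and we show that this cannot be avoided.
- The resulting learner satisfies the Goldman–Mathias condition with high probability when the additional examples are sampled from the target's adjusted likelihood (Corollary 11).

$$\boxed{\ \max STD^{++}\ \le\ d\ \le\ \max ISTD\ =\ O(d\log d),\qquad \max NCTD\ =\ \Theta(d^2)\ }$$

Figure 1: Worst cases over finite classes of VC dimension $d\ge2$, with labelled examples. The bounds on $ISTD$ are proved here.

## 2. Cheating and Symmetry in MT

Moran et al. [14] describe collusion informally as encoding the target in the descriptions of the examples. The idea that a fair protocol should survive a renaming of instances, concepts and labels goes back at least to Zilles et al. [20]. We impose it on the parameters of a Bayesian learner.

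Recursive teaching [20] passes this test. It can be implemented with a uniform likelihood and a symmetric prior, so the theorem of Hu et al. [10] gives $ISTD=O(d^2)$. We know of no better earlier bound. The lower bounds of Hanneke and Shaeiri [7], also announced by Benevides et al. [1], show that neither recursive nor non-clashing teaching can improve it. The linear bounds for batch teaching in [13, 17] allow arbitrary assignments of witnesses. Simon and Telle themselves distinguish their optimally parameterised learners from naturally parameterised ones.

The difficulty is that a WSC learner is weak. It adds up one score per example, so it sees neither the order of the examples nor the relations between them. Symmetry also forces equal scores on examples that play the same role for a concept.

Our construction lets the teacher emphasise the examples that the learner is worst at anticipating. This is in the spirit of pedagogical sampling [16], although the fixed point is a different one. We use several established techniques:

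- the algebraic proof of Sauer's lemma [5, 18];
- sampling from many sets with shared random clocks [3, 12];
- averaged Bayesian predictors [19];
- a game followed by a majority vote, to pass from average to pointwise accuracy, as in [15].

Besides the theorems of Hall, Brouwer and Kakutani and Ville's inequality, we need three published results. Each concerns a nonempty finite class of VC dimension at most $d$, where $d\ge1$.

**(F1)** [10] Some concept is the only one consistent with some set of at most $40d^2$ labelled examples.

**(F2)** [2] For $0<\epsilon\le1/2$ there is $N=O(\frac d\epsilon\log\frac1\epsilon)$ with the following property. For every target and distribution, with probability at least $3/4$, no concept of error at least $\epsilon$ is consistent with $N$ independent examples.

**(F3)** [9] For every $n\ge1$ there is a rule for predicting labels from $n$ independent examples whose expected error is at most $2d/n$, for every target and distribution.

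## 3. Invariant Ground Distributions

Let $X$ be a finite set of instances. The ground elements are the labelled examples $Z=X\times\{0,1\}$, and $\bar z$ is $z$ with its label reversed. We identify a concept $c:X\to\{0,1\}$ with the set of examples consistent with it. Thus $c\setminus c'$ consists of the examples of $c$ that refute $c'$. Throughout, $C$ is a class of VC dimension $d\ge1$.

A *prior* is a strictly positive distribution $\pi$ on $C$. A *likelihood* $\lambda$ gives each concept $c$ a distribution $\lambda(\cdot|c)$ on $Z$ with support exactly $c$. Together they form a ground distribution $q(c,z)=\pi(c)\lambda(z|c)$.

For a sequence or multiset $w$, let $\lambda(w|c)$ be the product of $\lambda(z|c)$ over its entries. WSC with replacement [4] makes $p_q(c,w)$ equal to $\pi(c)\lambda(w|c)$ times a factor depending only on $w$. Hence

$$p_q(c|w)=\frac{\pi(c)\lambda(w|c)}{\sum_{c'}\pi(c')\lambda(w|c')}. \tag{1}$$

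A multiset $w$ *teaches* $c$ if $c$ is the unique maximiser of (1). Its size counts repetitions. Let $STD^{++}(C,q)$ be the least $k$ such that every concept is taught by a multiset of size at most $k$. Let $STD^{++}(C)$ be its minimum over $q$.

**Definition 1.** *A symmetry of $C$ is a permutation $g$ of $Z$ that satisfies $g\bar z=\overline{gz}$ and maps $C$ onto itself. The symmetries form a group $\mathrm{Aut}(C)$. For a subgroup $G$, a function of concepts and examples is $G$-invariant if its value is unchanged when any one $g\in G$ is applied to all its arguments.*

**Definition 2.** *The Invariant Sampling Teaching Dimension $ISTD(C)$ is the minimum of $STD^{++}(C,q)$ over all $\mathrm{Aut}(C)$-invariant ground distributions $q$.*

Suppose teacher and learner hold differently named copies of the consistency graph. Any rule for deriving $q$ on which they are sure to agree must produce an invariant $q$. Conversely, an invariant $q$ on one copy transfers to every other copy, independently of the isomorphism used. So $ISTD$ measures exactly what WSC can achieve without shared names. If they also share a factual likelihood, the same reasoning applies to the subgroup that preserves it.

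We first record what cannot be hoped for.

**Proposition 1.**

*(a) For every $d\ge1$, some class of VC dimension $d$ has $STD^{++}=1$ and $ISTD\ge d$.*

*(b) For all large $d$, some class of VC dimension $d$ needs $\Omega(d^2)$ examples under the uniform likelihood, whatever the prior.*

*(c) For every $n$, there are a class of VC dimension $1$ and an invariant prior that need $n$ examples under every likelihood that is pointwise at least half the uniform one.*

*Proof.* (a) Use the class from the introduction. A witness with fewer than $d$ examples omits both a positive and a negative instance of the target among the $2d$ relevant ones. Exchanging these two instances fixes the witness and moves the target. Under an invariant $q$, the target therefore ties with another concept.

(b) A concept of least prior is taught only when it is the sole consistent concept. By [7, Theorem 1], there are classes in which this takes $\Omega(d^2)$ examples for every concept.

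(c) On $n$ instances, take the singletons and the all-zero concept. Give each singleton $(2n)^n$ times the prior of the all-zero concept. Any multiset of fewer than $n$ negative examples is consistent with a singleton, which gives it likelihood at least $(2n)^{-n}$. So it does not teach the all-zero concept. $\square$

Negative examples are also indispensable. The complements of singletons have VC dimension $1$, but the exchange argument in (a) shows that invariant teaching from positive examples needs $|X|-1$ of them.

## 4. Guessing from Few Examples

Fix a subgroup $G$ of $\mathrm{Aut}(C)$. From now on, invariant means $G$-invariant.

The proof has three stages. In this section we construct *hints* of $2d$ examples that leave $O(d\log d)$ bits of uncertainty, regardless of $|C|$ and $|X|$. In Section 5 we choose the likelihood so that a hint and $O(d)$ random examples anticipate each individual example with constant probability. Finally, $O(\log d)$ independent repetitions identify the target.

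We begin with a symmetric form of recursive teaching. Put $\tau=40d^2$.

**Lemma 2.** *There are a linear order on $C$ and nonempty sets $\Omega_1(c),\dots,\Omega_\tau(c)\subseteq c$ with $\Omega_i(gc)=g\Omega_i(c)$ for $g\in G$, such that the following holds. If $\sigma_i(\cdot|c)$ is uniform on $\Omega_i(c)$ and $\sigma=\frac1\tau\sum_i\sigma_i$, then*

$$\sum_{z\in c\setminus c'}\sigma(z|c)\ge\frac1\tau\qquad\text{whenever } c<c'. \tag{2}$$

*Proof.* Repeatedly remove, as one layer, all concepts that at most $\tau$ examples distinguish from the other remaining concepts. By (F1) this exhausts $C$. Every layer is preserved by $G$. Order $C$ so that earlier layers come first.

Choose a representative $c$ of each orbit of $G$. Choose $z_1,\dots,z_\tau\in c$, repetitions allowed, that refute every other concept in the same or a later layer. Let $\Omega_i(c)$ be the orbit of $z_i$ under the stabiliser $G_c$. Then $\Omega_i(gc)=g\Omega_i(c)$ is well defined.

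Let $c'\ne c$ lie in the same or a later layer. For every $g\in G_c$, so does $g^{-1}c'\neq c$, and hence some $gz_i$ refutes $c'$. For uniform $g\in G_c$, the example $gz_i$ is uniform on $\Omega_i(c)$. Averaging gives the inequality in (2). It transfers to the rest of the orbit because the layers are preserved. $\square$

**Lemma 3.** *Suppose each $c$ in some $C'\subseteq C$ has a set $T(c)\subseteq c$ that is contained in no concept $c'>c$. Then one can choose a subset of size at most $d$ of each $T(c)$ so that the chosen subsets are pairwise distinct.*

*Proof.* Let $F_c:C\to\mathbb R$ indicate the concepts that contain $T(c)$. Since $F_c(c)=1$ and $F_c(c')=0$ for $c'>c$, these functions are linearly independent.

Each $F_c$ is a linear combination of monomials $\chi_S(c')=\prod_{x\in S}c'(x)$, where $S$ is a set of instances occurring in $T(c)$. If $|S|>d$, some labelling $b$ of $S$ is not realised by $C$. Then $\prod_{x\in S}(c'(x)-1+b_x)=0$ on $C$, which expresses $\chi_S$ through monomials on proper subsets of $S$. So only sets with $|S|\le d$ are needed.

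By linear independence, any $m$ concepts of $C'$ have at least $m$ such sets between them. Hall's theorem assigns them distinct sets $S$. Take the corresponding examples of $T(c)$. $\square$

If the distributions $\sigma(\cdot|c)$ had a common marginal on $X$, then (2) and Haussler's packing lemma [8] would give $|C|\le(2d)^{O(d)}$. One could then guess the target blindly with probability $(2d)^{-O(d)}$. Here the marginals depend on the concept and $C$ can be arbitrarily large. Nevertheless, $2d$ examples restore the same chance.

**Proposition 4.** *There are $\beta\ge(2d)^{-O(d)}$ and an invariant function $R(c|y)\ge0$, for $y\in Z^{2d}$, such that $\sum_cR(c|y)\le1$ and*

$$\sum_y\sigma(y|c)R(c|y)\ge\beta\qquad\text{for every }c.$$

*Here $\sigma(y|c)$ is the product of $\sigma(z|c)$ over the entries of $y$.*

*Proof.* We construct a randomised guessing rule. Then $R(c|y)$ is its probability of answering $c$ on input $y$.

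*Coupling the samples of all concepts.* Take $N$ from (F2) with $\epsilon=1/\tau$, and put $L=\ln(4N)$. Draw $\mathbf i=(i_1,\dots,i_N)$ uniformly from $[\tau]^N$. Independently, draw independent exponential variables $E_l(z)$ of rate $1$, for $l\in[N]$ and $z\in Z$. Let $z_l(c)$ minimise $E_l$ on $\Omega_{i_l}(c)$. For fixed $c$, the examples $z_l(c)$ are independent with law $\sigma(\cdot|c)$.

Call $c$ *good* if no $c'>c$ contains all the $z_l(c)$, and

$$E_l(z_l(c))\le L/|\Omega_{i_l}(c)|\qquad\text{for every }l.$$

The first requirement fails with probability at most $1/4$, by (2) and (F2). The second fails with probability at most $Ne^{-L}=1/4$. So each concept is good with probability at least $1/2$.

In each outcome, apply Lemma 3 to the good concepts, using a fixed rule to make the choices. Every good concept receives a *code* $(I,u)$, where $I\subseteq[N]$, $|I|\le d$ and $u=(z_l(c))_{l\in I}$. Distinct good concepts receive distinct codes.

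*Concepts of the same scale.* Condition on $\mathbf i$ and fix $I$. For $u\in Z^I$ put

$$s_c(u)=\prod_{l\in I}\sigma_{i_l}(u_l|c).$$

The *scale* of $c$ is the vector $j(c)$ with entries $\lfloor\log_2|\Omega_{i_l}(c)|\rfloor$, for $l\in I$. Let $B(u,j)$ be the event that $E_l(u_l)\le L2^{-j_l}$ for all $l\in I$. Define

$$a_c(u)=\frac{\Pr[c\text{ is good and has code }(I,u)\mid\mathbf i]}{\Pr[B(u,j(c))]}.$$

The event in the numerator is contained in $B(u,j(c))$, and these events are disjoint for different $c$. Therefore

$$\sum_{c:\,j(c)=j}a_c(u)\le1\qquad\text{for every }j. \tag{3}$$

Also $\Pr[B(u,j)]\le\prod_lL2^{-j_l}$. If $a_c(u)>0$, then $s_c(u)\ge\prod_l2^{-j_l(c)-1}$. It follows that

$$s_c(u)a_c(u)\ge(2L)^{-d}\Pr[c\text{ is good and has code }(I,u)\mid\mathbf i]. \tag{4}$$

*Separating the scales.* The number of scales is not bounded in terms of $d$, so we use a second sample. Given $u,v\in Z^I$, answer $c$ with probability

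$$\frac{a_c(u)\sqrt{s_c(v)}}{\sum_{c'}a_{c'}(u)\sqrt{s_{c'}(v)}}, \tag{5}$$

and give no answer if the denominator is zero.

Suppose the rounded logarithms of the sizes of two sets $\Omega,\Omega'$ differ by $m$. Then

$$\frac{|\Omega\cap\Omega'|}{\sqrt{|\Omega||\Omega'|}}\le\min\{1,2^{(1-|m|)/2}\}.$$

The right side sums to less than $8$ over $m\in\mathbb Z$. Grouping the concepts $c'$ by scale and using (3), we obtain

$$\mathbb E_{v\sim s_c}\sum_{c'}a_{c'}(u)\sqrt{\frac{s_{c'}(v)}{s_c(v)}}
=\sum_{c'}a_{c'}(u)\prod_{l\in I}\frac{|\Omega_{i_l}(c)\cap\Omega_{i_l}(c')|}{\sqrt{|\Omega_{i_l}(c)||\Omega_{i_l}(c')|}}\le8^d.$$

By Jensen's inequality, the expectation of (5) over $v\sim s_c$ is at least $8^{-d}a_c(u)$.

*The rule.* On input $y$, draw $\mathbf i$. Draw $I$ uniformly among the at most $(N+1)^d$ subsets of $[N]$ of size at most $d$. Read $u$ from the first $|I|$ entries of $y$ and $v$ from the next $|I|$, and apply (5).

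Since $\sigma\ge\sigma_i/\tau$ for every $i$, the probability of answering $c$ when $y\sim\sigma(\cdot|c)$ is at least

$$\big(8\tau^2(N+1)\big)^{-d}\;\mathbb E_{\mathbf i}\sum_I\sum_us_c(u)a_c(u)\ \ge\ \tfrac12\big(16L\tau^2(N+1)\big)^{-d}=:\beta.$$

The inequality uses (4) and the probability of being good. As $\tau$ and $N$ are polynomial in $d$, this $\beta$ has the stated size. Finally, replace $R(c|y)$ by the average of $R(gc|gy)$ over $g\in G$. This makes $R$ invariant and keeps the bound, because $\sigma$ is invariant. $\square$

We now introduce the likelihoods from which we shall choose. Fix an invariant likelihood $\hat\lambda$, representing the facts, and $0<\eta\le1$. Let $\mathcal R$ be the set of invariant $\rho$ such that each $\rho(\cdot|c)$ is a distribution on $c$, with zeros allowed. This set is nonempty, compact and convex. For $\rho\in\mathcal R$ put

$$\lambda=\lambda_\rho=\Big(1-\frac{2\eta}3\Big)\hat\lambda+\frac\eta3\sigma+\frac\eta3\rho. \tag{6}$$

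This is an invariant likelihood with $\lambda\ge(1-\eta)\hat\lambda$.

The success in Proposition 4 might come entirely from rare samples. A teacher can favour those samples, but a WSC learner will not correct for this bias. We therefore need a bias that is a function of the sample times a function of the concept. The first factor cancels from the posterior, and the second can be absorbed in the prior. Showing the sample twice makes such a bias possible.

**Proposition 5.** *There is $D=O(d\log(2d/\eta))$, with $D>0$, such that for every $\rho\in\mathcal R$ the following objects exist:*

- *for each $y\in Z^{2d}$ consistent with some concept, a distribution $P(\cdot|y)$ on $C$;*
- *for each concept $c$, a distribution on $Z^{2d}$ of the form*

$$t(y|c)=U(y)V(c)\lambda(y|c)^2,\qquad U\ge0,\quad V>0. \tag{7}$$

*They satisfy*

$$\mathbb E_{y\sim t(\cdot|c)}\ln\frac1{P(c|y)}\le D\qquad\text{for every }c. \tag{8}$$

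*Both $P$ and $t$ are invariant and continuous in $\rho$, and their supports do not depend on $\rho$.*

*Proof.* Let $b(\cdot|c)$ be the distribution proportional to $\sigma(y|c)R(c|y)$. Put $K=(3/\eta)^{2d}/\beta$. By (6) and Proposition 4,

$$b(y|c)\le K\lambda(y|c)R(c|y).$$

Consequently, every column of the nonnegative matrix

$$M_{cc'}=\mathbb E_{y\sim b(\cdot|c)}\frac{\lambda(y|c')}{\lambda(y|c)}$$

has sum at most $K$. The series $\alpha=\sum_{m\ge0}(M/2K)^m\mathbf1$ thus converges to a positive vector with $M\alpha\le2K\alpha$. Define

$$P(c|y)=\frac{\alpha_c\lambda(y|c)}{\sum_{c'}\alpha_{c'}\lambda(y|c')},$$

with value $0$ when no concept is consistent with $y$. The expectation of $1/P(c|y)$ under $b(\cdot|c)$ is $(M\alpha)_c/\alpha_c\le2K$. Jensen's inequality gives

$$\sum_yb(y|c)P(c|y)^2\ge(2K)^{-2}. \tag{9}$$

Next, the matrix $M'_{cc'}=\sum_yP(c|y)b(y|c')$ has column sums $1$. Hence $\gamma=\sum_{m\ge0}(M'/2)^m\mathbf1$ is positive and satisfies $M'\gamma\le2\gamma$. Put

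$$\mu(y)=\sum_{c'}\gamma_{c'}b(y|c'),\qquad W_c=\sum_y\mu(y)P(c|y)^2,\qquad t(y|c)=\frac{\mu(y)P(c|y)^2}{W_c}.$$

By (9), $W_c\ge\gamma_c/(2K)^2>0$. The distribution $t$ has the form (7), with $V(c)=\alpha_c^2/W_c$. Moreover,

$$\mathbb E_{y\sim t(\cdot|c)}\frac1{P(c|y)}=\frac{(M'\gamma)_c}{W_c}\le8K^2.$$

So (8) holds with $D=\ln(8K^2)$.

Every step preserves invariance. Both series converge uniformly in $\rho$, which gives continuity. The supports are determined by consistency and by $b$, neither of which depends on $\rho$. $\square$

## 5. Teaching Dimension of the Invariant WSC Model

Put $n=\lceil384d/\eta\rceil$. A *block* for $c$ consists of a hint $y\sim t(\cdot|c)$ and examples $z_1,\dots,z_n\sim\lambda(\cdot|c)$, all independent. We write $x_+=\max\{x,0\}$.

**Proposition 6.** *There are $\rho\in\mathcal R$, a number $1\le A\le(2d/\eta)^{O(1)}$, and a rule that computes from a block a function $\varphi:Z\to[0,\infty)$ with $\sum_z\varphi(z)\le A$, such that for every target $c$,*

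$$\Pr[\varphi(z)<\lambda(z|c)]\le\tfrac1{16}\quad(z\in c),\qquad\qquad\Pr[\varphi(z)>0]\le\tfrac1{16}\quad(z\notin c).$$

*Proof.* We first define two predictors for an arbitrary $\rho$.

The first predicts which examples are likely. Start from the distribution $P(\cdot|y)$ on concepts. Let $f_m$ be the Bayesian predictive distribution of the next example after $z_1,\dots,z_m$, and put $f=\frac1n\sum_{m=0}^{n-1}f_m$. Then

$$\prod_{m=0}^{n-1}f_m(z_{m+1})=\sum_{c'}P(c'|y)\lambda(z_1,\dots,z_n|c')\ge P(c|y)\lambda(z_1,\dots,z_n|c).$$

Take logarithms and expectations, and use (8) and the convexity of the Kullback–Leibler divergence. This gives

$$\mathbb E\,\mathrm{KL}\big(\lambda(\cdot|c)\,\|\,f\big)\le\frac1n\sum_m\mathbb E\,\mathrm{KL}\big(\lambda(\cdot|c)\,\|\,f_m\big)\le\frac Dn.$$

For $x>0$ we have $(\ln x-1)_+\le\ln x-1+1/x$. Since $\sum_{z\in c}f(z)\le1$, it follows that

$$\mathbb E\sum_{z\in c}\lambda(z|c)\Big(\ln\frac{\lambda(z|c)}{f(z)}-1\Big)_+\le\frac Dn. \tag{10}$$

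The second predictor concerns labels. Let $h(z)$ be the fraction of $g\in G$ for which the rule of (F3), trained on $gz_1,\dots,gz_n$, agrees with $gz$. This rule is invariant and satisfies $h(z)+h(\bar z)=1$. Applying (F3) to each target $gc$ gives

$$\mathbb E\sum_{z\in c}\lambda(z|c)(1-h(z))\le\frac{2d}n. \tag{11}$$

Put $\Lambda=D/(4d)$. For $z\in c$, define the loss

$$\ell_\rho(z,c)=\mathbb E\Big[2(1-h(z))+\frac1\Lambda\Big(\ln\frac{\lambda(z|c)}{f(z)}-1\Big)_+\Big], \tag{12}$$

where the expectation is over a block for $c$. The possible blocks form a finite set independent of $\rho$, and $f(z)>0$ on each of them. So the loss is continuous in $\rho$. It is also nonnegative and invariant. By (10) and (11),

$$\sum_{z\in c}\lambda(z|c)\ell_\rho(z,c)\le\frac{8d}n\le\frac\eta{48}. \tag{13}$$

Associate with $\rho$ the set of all $\rho'\in\mathcal R$ such that each $\rho'(\cdot|c)$ is supported on the maximisers of $\ell_\rho(\cdot,c)$. This set is convex. It is nonempty, because the uniform distributions on the maximisers form an invariant family. The correspondence has a closed graph by continuity. Kakutani's theorem supplies a fixed point $\rho$, which we keep from now on.

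Since $\lambda\ge\eta\rho/3$, the left side of (13) is at least $\frac\eta3\max_z\ell_\rho(z,c)$. Hence

$$\ell_\rho(z,c)\le\tfrac1{16}\qquad\text{for every }c\text{ and every }z\in c.$$

Let $A=e^{\Lambda+1}$. Set $\varphi(z)=Af(z)$ if $h(z)>1/2$, and $\varphi(z)=0$ otherwise. If $z\in c$ and $\varphi(z)<\lambda(z|c)$, the expression in brackets in (12) is at least $1$. Markov's inequality gives the first claim. If $z\notin c$ and $\varphi(z)>0$, then $\varphi(\bar z)=0<\lambda(\bar z|c)$. So the second claim follows from the first. $\square$

**Proposition 7.** *Let $0<\delta<1/2$. For the $\rho$ of Proposition 6, there is a rule that recovers every target, with probability at least $1-\delta/4$, from $J=O(\log\frac d{\eta\delta})$ independent blocks.*

*Proof.* Take $J$ odd. Let $\varphi_1,\dots,\varphi_J$ be computed from the blocks, and let $\psi$ be their pointwise median. Give each concept the score

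$$\Delta(c)=\sum_{z\in c}\big(\lambda(z|c)-\psi(z)\big)_++\sum_{z\notin c}\psi(z).$$

Put $\varepsilon=\eta/(3\tau)$. For $c<c'$, (2) and (6) imply

$$\Delta(c)+\Delta(c')\ge\sum_{z\in c\setminus c'}\Big[\big(\lambda(z|c)-\psi(z)\big)_++\psi(z)\Big]\ge\sum_{z\in c\setminus c'}\lambda(z|c)\ge\varepsilon.$$

Thus at most one concept has score below $\varepsilon/2$. The rule returns it if it exists.

Let $c$ be the target. For $z\in c$, the event $\psi(z)<\lambda(z|c)$ requires more than half of the blocks to fail at $z$. Its probability is at most $2^J16^{-J/2}=2^{-J}$.

For $z\notin c$ we have

$$\psi(z)\le\sum_{j=1}^J\varphi_j(z)\cdot\mathbf1\Big[\varphi_i(z)>0\text{ for at least }\tfrac{J-1}2\text{ indices }i\ne j\Big].$$

Each indicator is independent of $\varphi_j(z)$ and has expectation at most $2^{J-1}16^{-(J-1)/2}=2^{1-J}$. Summing both estimates over $z$ gives

$$\mathbb E\,\Delta(c)\le2^{-J}+JA2^{1-J}\le3JA2^{-J}.$$

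The rule therefore fails with probability at most $6JA2^{-J}/\varepsilon$. This is at most $\delta/4$ for some $J=O(\log\frac A{\varepsilon\delta})=O(\log\frac d{\eta\delta})$. $\square$

This rule knows how the examples are divided into blocks, whereas the WSC learner receives one multiset. The next lemma, together with the product form (7), closes that gap.

**Lemma 8.** *Let $Q(\cdot|c)$, for $c\in C$, be distributions on a finite set of outcomes. Suppose some function of the outcome recovers every $c$ with probability at least $1-\delta/4$. Then there is a prior under which each concept has posterior at least $1-\delta$ on some outcome.*

*Proof.* Put $\xi=\delta/(2|C|)$. On the closed simplex of distributions on $C$, define

$$F(\pi)_c=\xi+\min_{o:\,Q(o|c)>0}\frac{\sum_{c'}\pi(c')Q(o|c')}{Q(o|c)}.$$

The map $F$ is continuous and strictly positive. Brouwer's theorem, applied to its normalisation, gives a strictly positive $\pi$ and $\kappa>0$ with $F(\pi)=\kappa\pi$.

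Let $\theta_c$ be the largest posterior of $c$ under this prior. Then $\xi+\pi(c)/\theta_c=\kappa\pi(c)$. In particular $\theta_c\ge1/\kappa$. Multiplying the same identity by $\theta_c$ and summing gives

$$\kappa\sum_c\pi(c)\theta_c\le1+\delta/2.$$

Write $\hat c(o)$ for the given recovery function. Under the joint law of concept and outcome,

$$\sum_c\pi(c)\theta_c\ge\mathbb E_o\sum_c\Pr[c|o]^2\ge\big(\mathbb E_o\Pr[\hat c(o)|o]\big)^2\ge(1-\delta/4)^2\ge1-\delta/2.$$

Hence $1/\kappa\ge(1-\delta/2)/(1+\delta/2)\ge1-\delta$. $\square$

**Theorem 9.** *Let $C$ be a finite class of VC dimension $d\ge1$, let $G$ be a subgroup of $\mathrm{Aut}(C)$, and let $\hat\lambda$ be a $G$-invariant likelihood. Let $0<\eta\le1$ and $0<\delta<1/2$. Then there are a $G$-invariant prior $\pi$, a $G$-invariant likelihood $\lambda\ge(1-\eta)\hat\lambda$, and*

$$k=O\Big(\frac d\eta\log\frac d{\eta\delta}\Big)$$

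*such that, for $q(c,z)=\pi(c)\lambda(z|c)$, every concept $c$ has a multiset $w$ of exactly $k$ examples with $p_q(c|w)\ge1-\delta$. The implied constant is absolute.*

*Proof.* Take $\lambda$ from Proposition 6. Let $Q(o|c)$ be the law of $J$ independent blocks, with $J$ as in Proposition 7.

For an outcome $o$ with hints $y_1,\dots,y_J$, form a multiset $w(o)$ from two copies of every hint and one copy of each of the other $Jn$ draws. Its size is $k=J(4d+n)$. By (7),

$$Q(o|c)=\Big(\prod_{j=1}^JU(y_j)\Big)V(c)^J\,\lambda(w(o)|c).$$

Let $\pi_0$ be the prior given by Proposition 7 and Lemma 8, and let $\pi_1(c)$ be proportional to $\pi_0(c)V(c)^J$. The posterior given $o$ under $\pi_0$ is exactly the WSC posterior (1) given $w(o)$ under $\pi_1$. Thus every $c$ has a multiset $w_c$ of size $k$, consistent with $c$, such that

$$\pi_1(c)\lambda(w_c|c)\ge(1-\delta)\sum_{c'}\pi_1(c')\lambda(w_c|c'). \tag{14}$$

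It remains to make the prior invariant. Put $\pi(c)=\min_{g\in G}\pi_1(gc)$. Given $c$, choose $g$ attaining this minimum and let $w=g^{-1}w_{gc}$. By (14) and the invariance of $\lambda$,

$$\pi(c)\lambda(w|c)=\pi_1(gc)\lambda(w_{gc}|gc)\ge(1-\delta)\sum_{c'}\pi_1(gc')\lambda(w_{gc}|gc')\ge(1-\delta)\sum_{c'}\pi(c')\lambda(w|c').$$

Normalising $\pi$ completes the proof. $\square$

The inequality $\lambda\ge(1-\eta)\hat\lambda$ implies that each concept's likelihood moves by at most $\eta$ in total variation. If $G$ is transitive on $C$, the prior is uniform and the learner is a maximum likelihood learner.

**Corollary 10.** *Every finite class of VC dimension $d\ge1$ has $ISTD(C)=O(d\log2d)$. This bound is attained by invariant likelihoods arbitrarily close to the uniform one.*

*Proof.* Apply Theorem 9 with $G=\mathrm{Aut}(C)$, uniform $\hat\lambda$, $\eta=1$ and $\delta=1/4$. This proves the first statement.

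For $s>0$, put $S_c=\sum_{z\in c}\lambda(z|c)^s$ and $\lambda_s(z|c)=\lambda(z|c)^s/S_c$. Take $\pi_s(c)$ proportional to $\pi(c)^sS_c^k$. On witnesses of size $k$, the product $\pi_s(c)\lambda_s(w|c)$ is proportional to $(\pi(c)\lambda(w|c))^s$, so the maximiser is unchanged. As $s\to0$, the likelihood $\lambda_s$ tends to the uniform one. $\square$

**Corollary 11.** *In the setting of Theorem 9, extend the witness for $c$ by an infinite sequence of independent examples from $\lambda(\cdot|c)$. With probability at least $1-2\delta$, the learner answers $c$ at every step.*

*Proof.* The posterior odds against $c$ form a nonnegative supermartingale. Indeed, each new example multiplies the term of a rival $c'$ by $\lambda(z|c')/\lambda(z|c)$, which has expectation at most $1$. The odds start at no more than $\delta/(1-\delta)\le2\delta$. By Ville's inequality, they ever reach $1$ with probability at most $2\delta$. $\square$

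## 6. Discussion

The advantage of probabilistic teaching over non-clashing teaching does not depend on shared names. A learner that applies Bayes' rule to an unordered sample, with beliefs that respect all symmetries of the class, can be taught with a nearly linear number of examples.

Repetitions alone do not explain this, since they do not affect whether two witnesses clash. On the classes of [7], for large $d$, our learner must sometimes change its mind when consistent examples are added. This gives quantitative support to the proposal of [4]: forbidding every such change costs a factor of order at least $d/\log d$ on those classes. Making such changes unlikely, as in Corollary 11, is compatible with the nearly linear bound.

Invariance is necessary for beliefs to be derived from the facts, but it does not certify that they are true. For a class without symmetries it imposes no restriction. Theorem 9 stays close to a given factual likelihood and replaces the prior. By Proposition 1, neither of these two adjustments can be omitted in general.

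Three questions remain open. We do not know whether the logarithm in Corollary 10 is needed. Our proof repeats examples, so it does not cover WSC without replacement. Finally, the ground distribution comes from fixed-point theorems, and we have no efficient algorithm for finding it.
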